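\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\def\bbF{\mathbb{F}}
\def\bbR{\mathbb{R}}
\def\bbC{\mathbb{C}}
\def\cR{\mathcal{R}}
\def\cP{\mathcal{P}}
\def\cM{\mathcal{M}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cZ{\mathcal{Z}}
\def\HH{{\mathrm H}}
\def\TT{{\mathrm T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\GR}{GR}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\RE}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Linear Convergence of HOOI Approximations for Every\\
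Three-Mode Tensor under Generic Mode Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The higher-order orthogonal iteration (HOOI) is the standard method for computing a Tucker
approximation of a tensor. Its convergence theorems by Xu [{\em Linear Multilinear Algebra}, 66, 2018]
and by Li, Wang, and Yang [arXiv:2605.17793] assume eigenvalue gaps at an accumulation point.
We show that, for three modes, no assumption on the iterates is needed once the modes are weighted
generically. Take any real or complex three-mode tensor and any core size, and multiply each mode by an
invertible matrix. For almost every choice of these matrices, the approximations computed by HOOI converge
R-linearly to a stationary one, from every initial guess and however ties are broken. The subspaces
converge in each mode in which the limit has full rank. In particular, this holds without weights for almost
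every three-mode tensor, and for almost every sum of a given number of three-mode rank-one tensors.
For more modes we prove linear convergence under generic weights when the tensor has large geometric rank
and the retained eigenvalues do not degenerate. For the alternating subspace iteration (ASI) under generic
weights, one accumulation point of full rank suffices for linear convergence.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $B\in\bbF^{n_1\times\cdots\times n_m}$ be a tensor with $m\ge3$ modes, where $\bbF$ is $\bbR$ or $\bbC$.
Its $\ell$th unfolding $B_{(\ell)}$ is the matrix whose columns are the mode-$\ell$ fibers, and the mode product
is defined by $(B\times_\ell A)_{(\ell)}=AB_{(\ell)}$. The ranks of the unfoldings make up the multilinear rank.
Write $\St(p,n)=\{P\in\bbF^{n\times p}:P^\HH P=I\}$. Given a core size $k=(k_1,\ldots,k_m)$ with
$1\le k_\ell\le n_\ell$, the Tucker problem asks for a tensor of multilinear rank at most $k$ that is nearest to
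$B$. Equivalently, it is
\begin{equation}\label{eq:opt}
\max_{P_\ell\in\St(k_\ell,n_\ell)}\
f(P):=\|B\times_1P_1^\HH\cdots\times_mP_m^\HH\|^2,\qquad P=(P_1,\ldots,P_m).
\end{equation}
The higher-order orthogonal iteration (HOOI) \cite{DDV} maximizes $f$ over one $P_\ell$ at a time. The
alternating subspace iteration (ASI) \cite{KdL} replaces each maximization by one step of subspace iteration.

Li, Wang, and Yang \cite[Theorem 4.1]{LWY} proved that an accumulation point of HOOI is stationary if the
eigenvalue problems of $m-1$ modes have a gap there, and that the aligned iterates converge if all $m$ gaps are
positive and the accumulation point is isolated. Xu \cite{Xu}, working with real tensors, obtained convergence
of the subspaces from the gaps alone. Both results put a hypothesis on the unknown outcome of the iteration.
Without a gap, an update can move far while gaining nothing, and exact maximization over three or more
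blocks can cycle among nonstationary points \cite{Pow}.

We replace these hypotheses by a generic choice of inner products. Fix a tensor $B_0$. For a tuple
$A=(A_1,\ldots,A_m)$ of invertible matrices $A_\ell\in\bbF^{n_\ell\times n_\ell}$, called {\em weights}, let
\begin{equation}\label{eq:BA}
B_A:=B_0\times_1A_1\cdots\times_mA_m .
\end{equation}
The Tucker problem for $B_A$ is the one for $B_0$ in the norm $\|\cdot\times_1A_1\cdots\times_mA_m\|$. If
$\|A_\ell-I\|_2\le\varepsilon<1$, this norm is within the factors $(1\pm\varepsilon)^m$ of the Frobenius norm.
Our main result, Theorem~\ref{thm:main}, says the following.
\begin{quote}
{\em Let $m=3$. For every $B_0$, every $k$, and almost every $A$, the Tucker approximations generated by HOOI
for $B_A$ converge R-linearly to a stationary approximation, from every initial guess.}
\end{quote}
The exceptional weights do not depend on the initial guess or on the handling of ties, and inexact
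eigensolvers are allowed.

This is stronger than a statement about almost every tensor, which follows from it by Fubini's theorem
(Corollary~\ref{cor:ae}). Such a statement perturbs all $n_1n_2n_3$ entries and is silent on any family of measure
zero, such as the tensors of low CP rank (the sums of few rank-one tensors). Weights have only
$n_1^2+n_2^2+n_3^2$ parameters, and they preserve both the CP rank and the multilinear rank. For $m>3$ we obtain
linear convergence under generic weights and two further hypotheses, neither of which involves a gap
(Theorem~\ref{thm:general}). Related work is discussed in the remarks that close Sections~\ref{sec:HOOI}
and~\ref{sec:ASI}.

Section~\ref{sec:prelim} gathers tools from matrix analysis and dimension theory. Section~\ref{sec:TD}
establishes the properties that \eqref{eq:opt} has under generic weights. These are applied to HOOI in
Section~\ref{sec:HOOI} and to ASI in Section~\ref{sec:ASI}. Section~\ref{sec:concl} lists what remains open.

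\medskip
{\bf Notation.} The Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. The column space of $M$
is $\cR(M)$. The eigenvalues of a Hermitian $n\times n$ matrix $H$ are $\lambda_1(H)\ge\cdots\ge\lambda_n(H)$, with
$\lambda_{n+1}(H):=-\infty$, and $\tr_p(H)$ is the sum of the $p$ largest. A matrix $P\in\St(p,n)$ is
{\em dominant} for $H$ if $\tr(P^\HH HP)=\tr_p(H)$; then it spans an invariant subspace for the $p$ largest
eigenvalues. We put $\beta=1$ for $\bbF=\bbR$ and $\beta=2$ for $\bbF=\bbC$. Dimensions are real unless stated
otherwise. R-linear convergence means that the $t$th error is $O(\theta^t)$ for some $\theta<1$.

\section{Preliminaries}\label{sec:prelim}
Item (b) of the first lemma is from \cite[Lemma 2.2]{LWY}. Estimates like item (a) are standard for iterations
based on the polar decomposition; see \cite{LZ,SBWH}.

\begin{lemma}\label{lm:trace}
Let $H\succeq0$, $P\in\St(p,n)$, and $\omega=\tr_p(H)-\tr(P^\HH HP)$.
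\begin{enumerate}[{\rm (a)}]
\item If $P'$ is an orthonormal polar factor of $HP$ and $\eta=\tr(P'^\HH HP')-\tr(P^\HH HP)$, then
$$
\sigma_{\min}(HP)\|P'-P\|^2\le\eta,\qquad \|HP-P(P^\HH HP)\|^2\le\|H\|_2\,\eta\le\|H\|_2\,\omega .
$$
\item If $\delta=\lambda_p(H)-\lambda_{p+1}(H)>0$ and $P_*$ is dominant, then the canonical angles between the
two column spaces satisfy $\|\sin\Theta(\cR(P),\cR(P_*))\|^2\le\omega/\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write $HP=P'M$ with $M\succeq0$, and let $\Delta=P'-P$. Then
$\eta\ge2\RE\tr(\Delta^\HH HP)=\tr(\Delta M\Delta^\HH)$. The claims follow because
$HP-P(P^\HH HP)=(I-PP^\HH)\Delta M$ and $\|M\|_2\le\|H\|_2$.
\end{proof}

We use the following facts on semialgebraic sets \cite{BCR}. A set of positive codimension has measure zero. If
the nonempty fibers of a semialgebraic map all have dimension at most (at least) $d$, then the dimension of the
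domain is at most (at least) that of the image plus $d$. A semialgebraic set is a finite union of smooth
semialgebraic manifolds, and the critical values of a smooth semialgebraic map have positive codimension.

The Hermitian and the unitary $p\times p$ matrices over $\bbF$ have dimensions
$$
h(p)=p+\beta p(p-1)/2,\qquad u(p)=\beta p^2-h(p),
$$
respectively. Hermitian matrices with a null space of dimension $\nu$ over $\bbF$ have codimension $h(\nu)$. Those
whose smallest eigenvalue has multiplicity $\mu$ have codimension $h(\mu)-1$, the count of von Neumann and Wigner
\cite{vNW}. Direct calculation gives
\begin{gather}
\beta np+h(n-p)=h(n)+u(p),\label{eq:id1}\\
h(\mu)+h(\nu)\ge\beta(\mu^2+\nu^2)/2\ge\beta\mu\nu,\label{eq:id2}\\
u(p+\nu)-u(p-\nu)-2u(\nu)=\beta\nu(2p-\nu)\le\beta p^2.\label{eq:id3}
\end{gather}

For a tuple $W$ of matrices $W_i\in\bbF^{n_i\times p_i}$, let $\Phi_\ell(W)$ be the Kronecker product of the
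$\overline{W_i}$, $i\ne\ell$, ordered to match the $\ell$th unfolding. The {\em geometric rank} $\GR(B_0)$ of
Kopparty, Moshkovitz, and Zuiddam \cite{KMZ} is the complex codimension of the variety of complex vectors
$(y_i)_{i\ne\ell}$ with $B_{0(\ell)}(\bigotimes_{i\ne\ell}y_i)=0$. They show that it does not depend on $\ell$; the
reader may equally take the minimum over $\ell$. It is at least $q$ if $B_0$ has a diagonal $q\times\cdots\times q$
subtensor with nonzero diagonal entries. We need it only in Theorems~\ref{thm:main}(d) and~\ref{thm:general}.

\begin{lemma}\label{lm:GR}
Let $L\subseteq\bigotimes_{i\ne\ell}\bbF^{p_i}$ be a subspace of dimension $q$ over $\bbF$. The tuples $W$ with
$B_{0(\ell)}\Phi_\ell(W)\rho=0$ for some nonzero $\rho\in L$ have codimension at least $\beta(\GR(B_0)-q+1)$.
\end{lemma}

\begin{proof}
Fix $\rho\ne0$ and a multi-index $(a_i)_{i\ne\ell}$ at which $\rho$ is nonzero. The complex solutions
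$(\overline{W_i})_{i\ne\ell}$ form a cone, so each of its irreducible components contains $0$. Consider the linear
space in which only column $a_i$ of each $W_i$ may be nonzero. The cone meets this space in the variety that defines
$\GR(B_0)$. By the affine dimension theorem, every component therefore has complex codimension at least
$\GR(B_0)$. Hence the solutions over $\bbF$ have codimension at least $\beta\GR(B_0)$. Finally, $\rho$ ranges over
a projective space of dimension $\beta(q-1)$.
\end{proof}

\section{Tucker Model}\label{sec:TD}
A {\em tuple of size $r$} is $P=(P_1,\ldots,P_m)$ with $P_\ell\in\St(r_\ell,n_\ell)$ and $r_\ell\ge1$. Let $X(P)$ be
the orthogonal projection of $B$ onto $\cP(P):=\bigotimes_\ell\cR(P_\ell)$, so that $f(P)=\|X(P)\|^2$. Define
$$
C_\ell(P)=B_{(\ell)}\Phi_\ell(P),\qquad H_\ell(P)=C_\ell C_\ell^\HH,\qquad \Lambda_\ell(P)=P_\ell^\HH H_\ell P_\ell .
$$
The first two do not involve $P_\ell$. For $X=X(P)$ we have $X_{(\ell)}=P_\ell P_\ell^\HH C_\ell\Phi_\ell^\HH$. Hence
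$f=\tr\Lambda_\ell$, $\rank X_{(\ell)}=\rank\Lambda_\ell$, and
\begin{equation}\label{eq:Gamma}
\Gamma_\ell(X):=(B-X)_{(\ell)}X_{(\ell)}^\HH=(H_\ell P_\ell-P_\ell\Lambda_\ell)P_\ell^\HH .
\end{equation}
We regard $f$ as a function on a product of Grassmann manifolds, where distances between tuples are measured. Its
gradient has the components $2(H_\ell P_\ell-P_\ell\Lambda_\ell)$. We call $P$ a {\em KKT point} if these vanish,
{\em nondegenerate} if moreover the Hessian is nonsingular, and {\em full} if all $\Lambda_\ell\succ0$.

If $P$ is a KKT point of size $k$, we call $X=X(P)$ a {\em stationary approximation}. Suppose $X\ne0$ has multilinear
rank $r$, and let the {\em support} $Q$ of $X$ consist of orthonormal bases of the spaces $\cR(X_{(\ell)})$. Then
$X=X(Q)$, and by \eqref{eq:Gamma}, $Q$ is a full KKT point of size $r\le k$.

The tensors of multilinear rank exactly $r$ form a smooth manifold $\cM_r$. Its tangent space $T_X$ at a point $X$
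with support $Q$ is spanned by $\cP(Q)$ and all tensors $X\times_\ell E$ \cite{KL}. Thus
\begin{equation}\label{eq:normal}
b\perp T_X\quad\Longleftrightarrow\quad b\perp\cP(Q)\ \text{ and }\ b_{(\ell)}X_{(\ell)}^\HH=0\ \text{ for all }\ell .
\end{equation}

Say that a tuple $P$ of size $k$ is {\em tied in mode $\ell$} if $P_\ell$ is dominant for $H_\ell(P)$ and
$\lambda_{k_\ell}(H_\ell)=\lambda_{k_\ell+1}(H_\ell)>0$. The next definition lists what our analysis needs.

\begin{definition}\label{def:regular}
The tensor $B$ is {\em regular} for the core size $k$ if the following hold.
\begin{enumerate}[(R1)]
\item Every full KKT point of size $r\le k$ is nondegenerate.
\item Distinct stationary approximations have distinct norms.
\item No full KKT point of size $k$ is tied in any mode.
\item Let $P$ be a KKT point of size $k$, let $X=X(P)\ne0$ have multilinear rank $r$, and let $J=\{i:r_i<k_i\}$.
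If $\rank C_i(P)=r_i$ for all $i\in J$, then $(B-X)_{(\ell)}b_{(\ell)}^\HH=0$ for all $\ell$ and all
$b\in\cP(P)\cap T_X^\perp$.
\item If $m=3$, there are no $P_1,P_2,P_2',P_3$ such that $(P_1,P_2,P_3)$ is tied in modes $1$ and $2$ while
$(P_1,P_2',P_3)$ is tied in modes $2$ and $3$. The same holds after a cyclic relabeling of the modes.
\end{enumerate}
\end{definition}

Condition (R5) will exclude cycling. Condition (R4) will give a linear rate at limits of deficient rank.

We now let $B=B_A$ and change variables. Put
$$
Y_\ell=A_\ell^\HH P_\ell,\qquad G_\ell=(A_\ell^\HH A_\ell)^{-1},\qquad
C_\ell^0(Y)=B_{0(\ell)}\Phi_\ell(Y),\qquad H_\ell^0=C_\ell^0(C_\ell^0)^\HH .
$$
Then $Y_\ell^\HH G_\ell Y_\ell=I$, $C_\ell=A_\ell C_\ell^0$, and $\Lambda_\ell=Y_\ell^\HH H_\ell^0Y_\ell$. The equation
$H_\ell P_\ell=P_\ell\Lambda_\ell$ becomes
\begin{equation}\label{eq:pencil}
H_\ell^0Y_\ell=G_\ell Y_\ell\Lambda_\ell .
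\end{equation}
The eigenvalues of $H_\ell$ on $\cR(P_\ell)^\perp$ are those of the pencil $(H^0_\ell,G_\ell)$ on the
$G_\ell$-orthogonal complement of $\cR(Y_\ell)$. We call them the {\em discarded eigenvalues}. The map
$A\mapsto G=(G_1,\ldots,G_m)$ is a submersion onto the tuples of positive definite matrices, so a property of almost
every $G$ is a property of almost every $A$. The advantage of \eqref{eq:pencil} is that, for fixed $Y$, it is a
linear equation for $G_\ell$.

\begin{lemma}\label{lm:fiber}
Fix $H_\ell^0$ and $Y_\ell\in\bbF^{n_\ell\times r_\ell}$ with $\Lambda_\ell\succ0$. The solutions $G_\ell\succ0$ of
\eqref{eq:pencil} form a set of dimension $h(n_\ell-r_\ell)$. Those for which a given $\lambda>0$ is a discarded
eigenvalue of multiplicity $\nu\ge1$ have codimension at least $h(\nu)$ in this set.
\end{lemma}

\begin{proof}
Let $Y_\perp$ be a basis matrix of the null space of $Y_\ell^\HH H_\ell^0$. Congruence by the invertible matrix
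$[Y_\ell,Y_\perp]$ takes $H_\ell^0$ to some $\diag(\Lambda_\ell,H_\perp)$. Equation \eqref{eq:pencil} says exactly that it
takes $G_\ell$ to $\diag(I,G_\perp)$, with $G_\perp\succ0$ arbitrary. The multiplicity of $\lambda$ is the nullity of
$H_\perp-\lambda G_\perp$, which is an invertible affine function of $G_\perp$.
\end{proof}

We shall use the following {\em counting principle}. By \eqref{eq:id1},
\begin{equation}\label{eq:d}
d(r):=\sum_\ell\big[\beta n_\ell r_\ell+h(n_\ell-r_\ell)\big]=\sum_\ell h(n_\ell)+\sum_\ell u(r_\ell).
\end{equation}
Consider a semialgebraic set of pairs $(G,Y)$, possibly with further variables attached, where each $Y_\ell$ has
$r_\ell$ independent columns. Suppose that it is invariant under right multiplication of the $Y_\ell$ by unitary
matrices. Then its nonempty fibers over $G$ have dimension at least $\sum_\ell u(r_\ell)$. So if the set has
dimension less than $d(r)$, the $G$ that occur in it have measure zero.

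\begin{lemma}\label{lm:avoid}
Let $\cZ$ be a semialgebraic set of positive codimension in the product of Grassmann manifolds of size $r$,
independent of $A$. For almost every $A$, no full KKT point of size $r$ has $(\cR(Y_1),\ldots,\cR(Y_m))\in\cZ$.
\end{lemma}

\begin{proof}
The admissible $Y$ have dimension less than $\beta\sum_\ell n_\ell r_\ell$. By Lemma~\ref{lm:fiber}, the pairs
$(G,Y)$ have dimension less than $d(r)$.
\end{proof}

\begin{theorem}\label{thm:regular}
For every $B_0$ and every $k$, the tensor $B_A$ is regular for almost every $A$.
\end{theorem}

\begin{proof}
There are finitely many sizes, modes, and multiplicities, so we may fix them in each part.

{\em Condition {\rm(R1)}.} For arbitrary basis matrices $Y_\ell$ of $\cR(A_\ell^\HH P_\ell)$, the objective equals
$$
\varphi(Y,G)=\big\langle S,\ S\times_1(Y_1^\HH G_1Y_1)^{-1}\cdots\times_m(Y_m^\HH G_mY_m)^{-1}\big\rangle,
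\qquad S=B_0\times_1Y_1^\HH\cdots\times_mY_m^\HH .
$$
We work on the open set of subspace tuples where $S$ has multilinear rank $r$; this set does not depend on $G$. The
derivative of $\varphi$ with respect to $G_\ell$ in a Hermitian direction $E$ is
\begin{equation}\label{eq:dG}
-\tr\big(M_\ell\,Y_\ell^\HH EY_\ell\big),
\end{equation}
where $M_\ell$ is smooth in $(Y,G)$ and equals $\Lambda_\ell$ when all $Y_i^\HH G_iY_i=I$. At such a $Y$, take a nonzero
tangent direction $\Delta$, represented with $Y_i^\HH G_i\Delta_i=0$ for all $i$. Choose $\ell$ with $\Delta_\ell\ne0$,
and let $E=G_\ell(\Delta_\ell Y_\ell^\HH+Y_\ell\Delta_\ell^\HH)G_\ell$. Since $Y_\ell^\HH EY_\ell=0$, the derivative of
\eqref{eq:dG} along $\Delta$ is $-2\tr(\Lambda_\ell\Delta_\ell^\HH G_\ell\Delta_\ell)\ne0$. Thus the derivative of
$\mathrm d_Y\varphi$ with respect to $G$ is onto. By the transversality theorem \cite{GP}, all zeros of
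$\mathrm d_Y\varphi$ are nondegenerate for almost every $G$.

{\em Condition {\rm(R2)}.} By the implicit function theorem, the nondegenerate full KKT points lie on countably many
smooth branches, each defined on an open set of $G$. By \eqref{eq:dG}, the value of $\varphi$ along a branch has the
gradient $-Y_\ell\Lambda_\ell Y_\ell^\HH$ with respect to $G_\ell$, and this matrix has range $\cR(Y_\ell)$. So wherever
two branches give different subspaces, their values have different gradients. The $G$ at which they give different
subspaces and equal values therefore lie on a smooth hypersurface. Discard these countably many null sets, and
apply the result to the supports of nonzero stationary approximations.

{\em Condition {\rm(R3)}.} A tie in mode $\ell$ makes $\lambda_{\min}(\Lambda_\ell)$, which is determined by $Y$, a
discarded eigenvalue. By Lemma~\ref{lm:fiber}, the pairs $(G,Y)$ in question have dimension less than $d(k)$.

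{\em Condition {\rm(R4)}.} Let $\cV$ be the set of subspace tuples $(\cR(Y_i))_i$ of size $k$ with
$\rank C_i^0(Y)\le r_i$ for all $i\in J$. It is semialgebraic and independent of $A$. Split it into finitely many
smooth pieces, and project each piece onto the Grassmann manifolds of the modes outside $J$. The critical values of
these projections have positive codimension. In the modes outside $J$, $P$ has the same subspaces as the support of
$X$. So by Lemma~\ref{lm:avoid} we may assume that the projection of the piece containing $P$ is a submersion at $P$.

Write $\Pi_i=P_iP_i^\HH$ and $N_i=(B-X)_{(i)}b_{(i)}^\HH$. Since $b\in\cP(P)$ and $B-X\perp\cP(P)$, we have
$N_i=(I-\Pi_i)N_i\Pi_i$. If $i\in J$, then $H_iP_i=P_i\Lambda_i$ and $\rank\Lambda_i=\rank H_i$, so that
$\Pi_iC_i=C_i$. Hence $(B-X)_{(i)}\Phi_i=0$ and $N_i=0$.

Now let $\ell\notin J$ and $\Delta=N_\ell P_\ell$, so that $P_\ell^\HH\Delta=0$. By the submersion property, there is a
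smooth curve $P(\tau)$ through $P$ on which $\rank C_i\le r_i$ for $i\in J$, and for which at $\tau=0$
$$
\dot\Pi_\ell=\Delta P_\ell^\HH+P_\ell\Delta^\HH,\qquad \dot\Pi_i=0\quad(i\notin J,\ i\ne\ell).
$$
The multilinear rank of $X(P(\tau))$ is at most $r$, hence equal to $r$ for small $\tau$. Thus $\dot X\in T_X$. Since
$b\times_i\dot\Pi_i\perp\cP(P)$,
$$
0=\RE\langle\dot X,b\rangle=\sum_i\RE\langle B-X,\ b\times_i\dot\Pi_i\rangle
=\sum_i\RE\tr(\dot\Pi_iN_i)=\|N_\ell P_\ell\|^2 .
$$
Therefore $N_\ell=0$.

{\em Condition {\rm(R5)}.} Suppose that $P_1,P_2,P_2',P_3$ exist. Let the tied eigenvalue of mode $2$ have
multiplicity $\mu\ge1$ in $\Lambda_2$ and multiplicity $\nu\ge1$ among the discarded eigenvalues. We choose the
variables in the following order, applying Lemma~\ref{lm:fiber} in steps 2, 3, and 5.
\begin{enumerate}[1.]
\item The matrices $Y_1,Y_2,Y_3$. The map $Y\mapsto\Lambda_2$ is a submersion where $\Lambda_2\succ0$, because the
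variation $Y_2E$ of $Y_2$ produces $E^\HH\Lambda_2+\Lambda_2E$. So $Y$ lies in a set of dimension at most
$\beta\sum_\ell n_\ell k_\ell-h(\mu)+1$. It determines $H_1^0$ and $H_2^0$.
\item The matrix $G_1$, in a set of dimension at most $h(n_1-k_1)-1$.
\item The matrix $G_2$, in a set of dimension at most $h(n_2-k_2)-h(\nu)$.
\item The subspace $\cR(Y_2')$. Being dominant, it is specified by a $\mu$-dimensional subspace of a
$(\mu+\nu)$-dimensional eigenspace over $\bbF$, which gives dimension $\beta\mu\nu$. Together with $Y_1$ and $G_2$, it
determines $H_3^0$ at $(Y_1,Y_2',Y_3)$.
\item The matrix $G_3$, in a set of dimension at most $h(n_3-k_3)-1$.
\end{enumerate}
The total is at most $d(k)-1-[h(\mu)+h(\nu)-\beta\mu\nu]$, which is less than $d(k)$ by \eqref{eq:id2}. The counting
principle finishes the proof.
\end{proof}

\begin{corollary}\label{cor:ae}
Almost every tensor is regular. For each $q\ge1$, the tensor $\sum_{a=1}^qx_{1a}\otimes\cdots\otimes x_{ma}$ is
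regular for almost every choice of the vectors $x_{\ell a}\in\bbF^{n_\ell}$.
\end{corollary}

\begin{proof}
In both cases weighting by $A$ acts on the parameters $x$ by an invertible linear map $x\mapsto A\cdot x$. The set
$\cZ$ of parameters giving an irregular tensor is semialgebraic by the Tarski--Seidenberg theorem, hence
measurable. For each $x$ we have $A\cdot x\notin\cZ$ for almost every $A$. By Fubini's theorem, there is an $A$ such
that $A\cdot x\notin\cZ$ for almost every $x$. Thus $\cZ$ has measure zero.
\end{proof}

\section{Higher-order Orthogonal Iteration (HOOI)}\label{sec:HOOI}
\subsection{The algorithm}
Start from any tuple $P^{[0]}$ of size $k$. Step $t=1,2,\ldots$ acts in the mode $\ell\equiv t\pmod m$. It forms
$H=H_\ell(P^{[t-1]})$ and replaces the $\ell$th factor by a dominant matrix for $H$, which gives $P^{[t]}$. A sweep
consists of $m$ steps. As in \cite{LWY}, we write $P^{(j)}=P^{[mj]}$, and $H_\ell^{(j)}$ for the matrix of step
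$mj+\ell$. Let
$$
X_t=X(P^{[t]}),\qquad f_t=f(P^{[t]}),\qquad \eta_t=f_t-f_{t-1}.
$$
Following \cite[Remark 4.2]{LWY}, we allow the new factor to be inexact. A {\em HOOI sequence} is any sequence of
such updates with
\begin{equation}\label{eq:inexact}
\eta_t\ge c\,\big[\tr_{k_\ell}(H)-f_{t-1}\big]
\end{equation}
for a fixed $c\in(0,1]$. The exact method is the case $c=1$, with no rule imposed for ties.

The values $f_t$ increase to a limit $f_*$, so $\eta_t\to0$. Lemma~\ref{lm:trace}(a) and \eqref{eq:Gamma} show that,
for a step $t$ in mode $\ell$,
\begin{equation}\label{eq:res}
\|\Gamma_\ell(X_s)\|^2\le\|B\|^2\eta_t/c,\qquad s\in\{t-1,t\}.
\end{equation}

\subsection{Convergence analysis}
Every infinite set of sweep indices $j$ has a subsequence along which $P^{[mj+t]}$ converges for each integer $t$.
We call the resulting doubly infinite sequence of tuples a {\em limit chain}. Every accumulation point belongs to
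a limit chain. All tuples of a limit chain have the value $f_*$, and by \eqref{eq:inexact} both the old and the new
factor of each of its steps are dominant.

We first treat limits of full rank, by the usual argument near a nondegenerate critical point.

\begin{lemma}\label{lm:local}
Let $B$ be regular. Consider cyclic one-mode updates of tuples of size $k$ such that $\eta_t\ge0$ and
$\Gamma_\ell(X_{t-1})=O(\sqrt{\eta_t})$ for each step $t$, where $\ell$ is its mode. Let $P_*$ be a full accumulation
point of $\{P^{(j)}\}$, and suppose that the steps starting in a neighborhood $\cU$ of $P_*$ have length
$O(\sqrt{\eta_t})$. Then $P_*$ is a nondegenerate KKT point, and $\dist(P^{[t]},P_*)\to0$ R-linearly.
\end{lemma}

\begin{proof}
Put $\delta_j=f(P_*)-f(P^{(j)})$ and $g_j=\delta_j-\delta_{j+1}\to0$. Take a ball $\cU'$ about $P_*$ whose closure lies
in the interior of $\cU$. If $j$ is large and $P^{(j)}\in\cU'$, the next sweep stays in $\cU$ and has length
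$O(\sqrt{g_j})$. By Lipschitz continuity, the whole gradient at $P^{(j)}$ is then $O(\sqrt{g_j})$. So $P_*$ is a KKT
point, and it is nondegenerate by (R1). After shrinking $\cU'$, we get $\dist(P^{(j)},P_*)=O(\sqrt{g_j})$ and
$\delta_j=O(g_j)$ for such $j$. The first bound puts $P^{(j+1)}$ in $\cU'$ when $j$ is large, so the sequence stays
there. The second gives $\delta_{j+1}\le\theta\delta_j$ with $\theta<1$. Since $g_j\le\delta_j$, the claim follows.
\end{proof}

\begin{lemma}\label{lm:full}
Let $B$ be regular, and let a HOOI sequence $\{P^{(j)}\}$ accumulate at a full KKT point $P_*$. Then $P_*$ is
nondegenerate, each $P_{*\ell}$ is dominant for $H_\ell(P_*)$ with
\begin{equation}\label{eq:gap}
\lambda_{k_\ell}(H_\ell(P_*))>\lambda_{k_\ell+1}(H_\ell(P_*)),
\end{equation}
and $\cR(P_\ell^{[t]})\to\cR(P_{*\ell})$ and $X_t\to X(P_*)$ R-linearly.
\end{lemma}

\begin{proof}
Take a limit chain in which a sweep starts at $P_*$. Then $P_{*1}$ is dominant, and (R3) gives \eqref{eq:gap} for
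$\ell=1$. So the first step leaves the subspace unchanged, and the argument can be repeated for $\ell=2,\ldots,m$.
The gaps persist near $P_*$. Lemma~\ref{lm:trace}(b), applied to the old and the new factor, shows that steps
starting near $P_*$ have length $O(\sqrt{\eta_t})$. Now use \eqref{eq:res} and Lemma~\ref{lm:local}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $m=3$, let $B_0$ be any real or complex tensor, and let $k$ be any core size. For almost every $A$, the
following statements hold for every HOOI sequence for $B=B_A$.
\begin{enumerate}[{\rm (a)}]
\item $X_t$ converges to a stationary approximation $X_*$, and every accumulation point of $\{P^{[t]}\}$ is a KKT
point.
\item The convergence of $X_t$ is R-linear.
\item If $\rank X_{*(\ell)}=k_\ell$, then $\cR(P_\ell^{[t]})$ converges R-linearly. If this holds in all three modes,
then the limit is a nondegenerate KKT point with dominant factors and the gaps \eqref{eq:gap}.
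\item Suppose that $2\le k_\ell\le\min\{k_ik_j,\GR(B_0)\}$ whenever $\{\ell,i,j\}=\{1,2,3\}$, and that some linear
combination of the slices $B_0(:,:,a)$ has rank $\min\{n_1,n_2\}$. Then $X_*$ has multilinear rank $k$, unless
$f_t=0$ for all $t$.
\end{enumerate}
Items {\rm(a)--(c)} hold for every regular three-mode tensor $B$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:regular} we may assume that $B$ is regular. If $f_*=0$, then all $X_t=0$ and there is nothing
to prove. Let $f_*>0$.

We begin with item (a). Call a step of a limit chain a {\em jump} if it changes the approximation. Consider a step
in mode $\ell$ with matrix $H$. If $\lambda_{k_\ell}(H)>\lambda_{k_\ell+1}(H)$, the dominant subspace is unique. If
$\lambda_{k_\ell}(H)=0$, both approximations unfold to $C_\ell\Phi_\ell^\HH$. Hence both ends of a jump are tied in
mode $\ell$, and their approximations have rank $k_\ell$ in that mode. By (R5), no three consecutive steps are jumps.

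If a step is not a jump, its approximation $X$ also occurs at the end of the preceding step and at the start of the
following one. These three steps cover all modes, so $\Gamma_1(X)=\Gamma_2(X)=\Gamma_3(X)=0$. By (R2), $X$ is the
unique stationary approximation $X_*$ with $\|X_*\|^2=f_*$. In particular, it does not depend on the chain.

Suppose that a chain has a jump. A maximal run of jumps has length one or two, and it starts and ends at $X_*$. Let
its first step replace $P_\ell$ by $P'_\ell$. Since this step is a jump, $\cR(P_\ell)=\cR(X_{*(\ell)})$. The factor
$P_\ell'$ is still in place at the end of the run, so $\cR(X_{*(\ell)})\subseteq\cR(P_\ell')$. The two subspaces are
therefore equal, a contradiction. Thus every tuple of every limit chain has the approximation $X_*$, which proves (a).

We now prove item (b). Let $r$ be the multilinear rank of $X_*$, and let $J=\{i:r_i<k_i\}$. If $J$ is empty,
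Lemma~\ref{lm:full} applies. Assume that it is not. At a step of a limit chain in a mode $i\in J$, the matrix
$\Lambda_i$ has rank $r_i<k_i$ and carries the $k_i$ largest eigenvalues of $H_i$. So at such a step
\begin{equation}\label{eq:def}
\rank C_i=r_i,\qquad (B-X_*)_{(i)}\Phi_i=0 .
\end{equation}

For large $s$, let $Z_s$ be the point of $\cM_r$ nearest to $X_s$, and put $b_s=X_s-Z_s$ and $e_s=\|Z_s-X_*\|$. Then
$b_s\perp T_{Z_s}$. The orthogonal projection of $Z_s$ onto $\cP(P^{[s]})$ has multilinear rank at most $r$ and is close
to $X_*$, so it lies in $\cM_r$. It would be nearer to $X_s$ if it differed from $Z_s$. Hence
$Z_s,b_s\in\cP(P^{[s]})$. By \eqref{eq:normal}, $Z_s=X(Q_s)$ for the support $Q_s$ of $Z_s$, and
$f(Q_s)=f_s-\|b_s\|^2$. The support $Q_*$ of $X_*$ is a nondegenerate KKT point of size $r$ by (R1), and $e_s$ is
comparable to $\dist(Q_s,Q_*)$. Therefore
\begin{equation}\label{eq:morse}
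(f_*-f_s)+\|b_s\|^2=O(e_s^2),\qquad e_s=O\Big(\sum_\ell\|\Gamma_\ell(Z_s)\|\Big).
\end{equation}
Since $f_s\le f_*$, both $b_s$ and $X_s-X_*$ are $O(e_s)$. We claim that, for a step $t\to\infty$ in mode $\ell$,
\begin{alignat}{2}
\Gamma_\ell(Z_s)&=O(\sqrt{\eta_t})+o(e_s)&\qquad&\text{for }s\in\{t-1,t\},\label{eq:A}\\
Z_t-Z_{t-1}&=O(\sqrt{\eta_t})+o(e_{t-1}+e_t)&&\text{if }\ell\in J.\label{eq:B}
\end{alignat}

By \eqref{eq:normal}, $\Gamma_\ell(X_s)-\Gamma_\ell(Z_s)=(B-X_s)_{(\ell)}b_{s(\ell)}^\HH$. In view of \eqref{eq:res},
\eqref{eq:A} follows if this is $o(\|b_s\|)$. Suppose that it is not. Passing to a subsequence, we obtain a step of a
limit chain in mode $\ell$, a tuple $P$ at one end of it, and a limit $b\in\cP(P)\cap T_{X_*}^\perp$ of $b_s/\|b_s\|$
with $(B-X_*)_{(\ell)}b_{(\ell)}^\HH\ne0$. If $\ell\in J$, this contradicts \eqref{eq:def}. If $\ell\notin J$, the step
leaves $\cR(P_\ell)=\cR(X_{*(\ell)})$ unchanged. The matrices $H_i(P)$ of the other two modes are then those of the two
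neighboring steps. So $\rank C_i(P)=r_i$ for $i\in J$ by \eqref{eq:def}, and (R4) gives a contradiction.

For \eqref{eq:B}, let $\Phi=\Phi_\ell(P^{[t]})$ and $D_s=(B-X_s)_{(\ell)}\Phi\Phi^\HH$ for $s\in\{t-1,t\}$. Then
$$
(X_t-X_{t-1})_{(\ell)}=D_{t-1}-D_t,\qquad D_sX_{s(\ell)}^\HH=\Gamma_\ell(X_s),\qquad X_{s(\ell)}^\HH D_s=0,
$$
and $D_s\to0$ by \eqref{eq:def}. Replacing $X_s$ by $X_*$ gives
$$
D_sX_{*(\ell)}^\HH=O(\sqrt{\eta_t})+o(e_s),\qquad X_{*(\ell)}^\HH D_s=o(e_s).
$$
Every element of $T_{X_*}$ is tangent to the matrices of rank $r_\ell$ after unfolding, so it unfolds to
$EX_{*(\ell)}+X_{*(\ell)}E'$ for some $E,E'$. If $\cT$ is the orthogonal projector onto $T_{X_*}$, it follows that
$\cT(X_t-X_{t-1})=O(\sqrt{\eta_t})+o(e_{t-1}+e_t)$. The nearest-point map onto $\cM_r$ is smooth with derivative $\cT$
at $X_*$, so $Z_s-X_*=\cT(X_s-X_*)+O(e_s^2)$. This proves \eqref{eq:B}.

Because $m=3$, the modes in $J$ are cyclically consecutive. So for every third $t$, the steps $t+1,\ldots,t+|J|$ act
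exactly in the modes of $J$. For such a $t$ put
$$
e=\max_{t\le s\le t+|J|}e_s,\qquad g=f_{t+4}-f_{t-1}.
$$
The steps $t,\ldots,t+|J|+1$ cover all modes, and each has an end $s$ with $t\le s\le t+|J|$. By \eqref{eq:A},
\eqref{eq:B}, and the Lipschitz continuity of $\Gamma_\ell$, we have $\Gamma_\ell(Z_s)=O(\sqrt g)+o(e)$ for all $\ell$ and
all these $s$. Now \eqref{eq:morse} gives $e=O(\sqrt g)$, and then $f_*-f_{t+4}\le f_*-f_t=O(g)$. Hence
$$
f_*-f_{t+4}\le\theta\,(f_*-f_{t-1})
$$
for some $\theta<1$ and all large such $t$. So $g$ decays geometrically, and with it $\|X_s-X_*\|=O(e)$ for
$t\le s\le t+|J|$. This covers all indices except $s=t+2$ when $|J|=1$. That step acts in a mode $\ell\notin J$ and
replaces $\cR(X_{t+1,(\ell)})$ by $\cR(X_{t+3,(\ell)})$. Thus $X_{t+2}-X_{t+1}=O(e_{t+1}+e_{t+3})$, and (b) is proved.

For item (c), if $\rank X_{*(\ell)}=k_\ell$, then $\cR(P_\ell^{[t]})=\cR(X_{t(\ell)})$ for large $t$. The column space is a
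locally Lipschitz function on matrices of fixed rank, so (b) applies. The second claim is Lemma~\ref{lm:full}.

Finally we prove item (d). For $r\le k$ and $q=\min\{k_\ell,r_ir_j\}\le\GR(B_0)$, the tuples of size $r$ with
$\rank C_\ell^0(Y)<q$ have positive codimension, by Lemma~\ref{lm:GR} with any $L$ of dimension $q$. The vectors $y$
for which the matrix $B_0\times_3y^\HH$ is rank deficient also have positive codimension. By
Lemma~\ref{lm:avoid}, for almost every $A$ we thus have $\rank C_\ell(Q_*)\ge\min\{k_\ell,r_ir_j\}$, and the
matrix $M=B\times_3Q_{*3}^\HH$ has full rank if $r=(1,1,1)$. The columns of $C_\ell(Q_*)$ lie in the range of the matrix
$C_\ell$ in \eqref{eq:def}. Hence
$$
\ell\in J\quad\Longrightarrow\quad r_\ell\ge r_ir_j .
$$
Suppose that $\ell\in J$. Then $r_ir_j<k_\ell\le k_ik_j$, so another mode, say $i$, is in $J$. Now
$r_i\ge r_\ell r_j\ge r_ir_j^2$ gives $r_j=1<k_j$. Thus $j\in J$ and $r=(1,1,1)$. By \eqref{eq:def} in modes $1$ and $2$,
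there are $P_2\in\St(k_2,n_2)$ and $P_1\in\St(k_1,n_1)$ for which $M\overline{P_2}$ and $M^\TT\overline{P_1}$ have rank at
most one. Since $k_1,k_2\ge2$, both $M$ and $M^\TT$ have a nonzero null vector. This contradicts the full rank of $M$,
so $J$ is empty.
\end{proof}

\begin{remark}\label{rk:sharp}
Exceptional weights can exist. If $B\in\bbF^{4\times2\times2}$ has $B_{(1)}=I_4$ and $k=(2,2,2)$, then every $P_1$ is
dominant, and HOOI may alternate between different approximations. The rank restriction in item (c) is also
needed. If $\rank B_{0(\ell)}<k_\ell<n_\ell$, then for every $A$ part of $\cR(P_\ell)$ can be chosen freely in each sweep.
\end{remark}

With more modes, a step that is not a jump need not be stationary, and the proof above breaks down. Large
geometric rank provides a substitute.

\begin{theorem}\label{thm:general}
Let $m\ge3$, and suppose that
\begin{equation}\label{eq:GR}
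\GR(B_0)\ge2k_2k_3\cdots k_m+k_2^2+k_3^2+\cdots+k_m^2 .
\end{equation}
For almost every $A$, every HOOI sequence for $B_A$ that satisfies
\begin{equation}\label{eq:nonvanish}
\limsup_{j\to\infty}\ \min_\ell\ \lambda_{k_\ell}(H_\ell^{(j)})>0
\end{equation}
accumulates at a full KKT point, and all conclusions of Lemma~\ref{lm:full} hold.
\end{theorem}

\begin{proof}
By \eqref{eq:nonvanish}, some limit chain has a sweep in which every step has $\lambda_{k_\ell}>0$. Let $P$ be the tuple
after its first step and $P'$ the tuple after its last, so that $P_1'=P_1$. We claim that for almost every $A$, and for
all sweeps of this kind,
\begin{equation}\label{eq:inj}
B_{(1)}\ \text{ is injective on }\ \cR(\Phi_1(P))+\cR(\Phi_1(P')).
\end{equation}

For $i\ge2$, choose the bases as $P_i=[U_i,V_i]$ and $P_i'=[U_i,V_i']$, where $U_i$ spans the intersection of the two
subspaces, and $V_i$ and $V_i'$ have $\nu_i\ge0$ columns. Put $W_1=A_1^\HH P_1$ and $W_i=A_i^\HH[U_i,V_i,V_i']$. These
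have $p_1=k_1$ and $p_i=k_i+\nu_i$ independent columns. The tuple $W$ determines the matrix $H_i^0$ of every step of
the sweep. Equation \eqref{eq:pencil} holds for $P_1$, and for both $P_i$ and $P_i'$, with invertible $\Lambda_i$. So $W$
determines each $G_iW_i$, and this confines $G_i$ to a set of dimension at most $h(n_i-p_i)$.

If \eqref{eq:inj} fails, then $B_{0(1)}\Phi_1(W)\rho=0$ for a nonzero $\rho$ in a fixed coordinate subspace of
dimension at most $q=2k_2\cdots k_m$ over $\bbF$. By Lemma~\ref{lm:GR}, the pairs $(G,W)$ that arise have dimension at
most $d(p)-\beta(\GR(B_0)-q+1)$. They are invariant under unitary changes of the bases $P_1,U_i,V_i,V_i'$. So their
nonempty fibers over $G$ have dimension at least $u(k_1)+\sum_{i\ge2}[u(k_i-\nu_i)+2u(\nu_i)]$. By \eqref{eq:d},
\eqref{eq:id3}, and \eqref{eq:GR}, the $G$ that occur have codimension at least
$$
\beta\Big(\GR(B_0)-q+1-\sum_{i\ge2}k_i^2\Big)>0 .
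$$
There are finitely many choices of the $\nu_i$, so the claim holds. We may also assume that $B$ is regular.

Let $X=X(P)$ and $X'=X(P')$. Then $\Gamma_1(X)=0$, and $\Gamma_1(X')=0$ because the next sweep starts at $P'$. So
$B_{(1)}$ maps $\cR(X_{(1)}^\HH)$ onto $\cR(P_1)$, and it maps $\cR((X'_{(1)})^\HH)$ into $\cR(P_1)$. By \eqref{eq:inj},
the second space is contained in the first, and hence $X'\in\cP(P)$. It follows that
$\langle X,X'\rangle=\langle B,X'\rangle=f_*$. Both tensors have squared norm $f_*$, so $X'=X$.

Now let $i\ge2$, and suppose that the steps $2,\ldots,i-1$ of the sweep change no subspace. Then step $i$ starts at $X$
with $\Lambda_i\succ0$, so $\cR(P_i)=\cR(X_{(i)})=\cR(X'_{(i)})\subseteq\cR(P_i')$. By induction, $P$ and $P'$ have the same
subspaces. Thus $P'$ is a full KKT point and an accumulation point of $\{P^{(j)}\}$.
\end{proof}

Condition \eqref{eq:nonvanish} allows every gap to vanish, and it can be certified at a finite stage. Indeed,
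$\lambda_{k_\ell}(H_\ell^{(j)})\ge f(P^{(j)})-\sum_{i<k_\ell}\sigma_i(B_{(\ell)})^2$, where the singular values are in
decreasing order. So it holds as soon as one objective value exceeds these $m$ sums.

\begin{remark}\label{rk:HOOI}
When the subspaces converge, the aligned factors converge at the same rate by \cite[Lemma 2.1]{LWY}. So when the limit
in Theorem~\ref{thm:main} has full rank, and under Theorem~\ref{thm:general}, the gaps assumed in \cite{LWY,Xu} and
the isolation assumed in \cite{LWY} become conclusions, and a rate is added. Items (a) and (b) of
Theorem~\ref{thm:main} also cover limits of deficient rank, where gaps can fail to exist.

For real tensors and $k=(1,\ldots,1)$, Uschmajew \cite{Usc} proved convergence for every tensor, and Hu and Li \cite{HL}
proved a linear rate for almost every tensor. The route from generic nondegeneracy to a linear rate is taken from
\cite{HL} and from Hu and Ye \cite{HY}. Lemma~\ref{lm:avoid} is an analogue of the location theorem
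\cite[Theorem 3.6]{HY}. In those papers the data are generic, whereas here the tensor is arbitrary. Varying the inner
product has been studied for a different purpose, the algebraic complexity of rank-one approximation, in \cite{KMQS}.
Optimality of a limit in two adjacent blocks is the familiar reason why two-block methods have stationary
accumulation points \cite{GS}. The count behind (R5) is what supplies the third block.
\end{remark}

\section{Alternating Subspace Iteration (ASI)}\label{sec:ASI}
\subsection{The algorithm}
ASI visits the modes in the same order as HOOI, and we keep the same notation. In the form given in \cite{LWY}, a step
in mode $\ell$ replaces $P_\ell$ by an orthonormal polar factor of $H_\ell(P)P_\ell$.

\subsection{Convergence analysis}
\begin{theorem}\label{thm:ASI}
Let $m\ge3$, and let $B$ be regular; for instance, $B=B_A$ for any $B_0$ and almost every $A$. Suppose that an ASI
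sequence $\{P^{(j)}\}$ has an accumulation point $P_*$ with $\rank(H_\ell(P_*)P_{*\ell})=k_\ell$ for all $\ell$. Then $P_*$
is a nondegenerate KKT point, and the matrices $P_\ell^{(j)}$ converge R-linearly to $P_{*\ell}$.
\end{theorem}

\begin{proof}
Since $H_\ell\succeq0$, the rank condition says that $P_*$ is full. The number $\sigma_{\min}(H_\ell P_\ell)$ depends only
on the subspaces and is bounded away from zero near $P_*$. So Lemma~\ref{lm:trace}(a) supplies the hypotheses of
Lemma~\ref{lm:local}. The subspaces therefore converge R-linearly, and $\eta_t$ decays geometrically. By
Lemma~\ref{lm:trace}(a) again, so do the differences of consecutive factors.
\end{proof}

\begin{remark}
Theorem 5.1(d) of \cite{LWY} has the same rank condition, assumes in addition that $P_*$ is isolated, and gives no rate.
Li and Zhang \cite{LZ} analyzed this iteration by the {\L}ojasiewicz inequality and obtained a linear rate under a
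nondegeneracy assumption at the limit. Sun et al.\ \cite{SBWH} showed that its QR form approaches the set of stationary
points. The new point in Theorem~\ref{thm:ASI} is that nondegeneracy holds automatically for every tensor under
generic weights.
\end{remark}

\section{Concluding Remarks}\label{sec:concl}
For every real or complex three-mode tensor, almost every choice of mode weights makes the HOOI approximations converge
linearly from all initial guesses. The weights may be arbitrarily close to the identity. The proof rests on the fact
that three consecutive ties impose more conditions on the weights than the choice of a dominant subspace can absorb.

The limit is stationary but need not be a best approximation, and our proofs give no explicit bound on the rate. For
four or more modes the result is weaker, since Theorem~\ref{thm:general} assumes \eqref{eq:GR} and
\eqref{eq:nonvanish}. We do not know whether the approximations converge under generic weights without these two
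conditions. General weights also destroy sparsity and symmetry, and we do not know whether diagonal weights, or one
weight common to all modes, would suffice.

\end{document}
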